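\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\title{\bf The multiplicative depth of\\ encrypted state space identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that relies on arithmetic homomorphic encryption evaluates polynomials and cannot branch. We ask what multiplicative depth it needs to turn I/O-data into a state space model, and we idealize its arithmetic as exact.

Consider plants of order at most $n$ with $m$ inputs, $p$ outputs, and a given exponential bound on the impulse response. The server has to output the matrices of a stable model with $N\geq n$ states and $\mathcal H_\infty$ error at most $\epsilon$, and it may fail with probability $\delta$. For fixed dimensions and $\epsilon,\delta\to0$, we prove that the optimal depth is asymptotic to $\log_2(1/\epsilon)+\log_2(1/\delta)/(N-n+1)$ if $N<n\min\{m,p\}$. Otherwise, it is asymptotic to $\log_2(1/\epsilon)$, and failures can be avoided entirely. The term in $\delta$ has a topological origin. The circuits attaining these bounds also work for noisy data, provided that the input is exciting and the data determine the impulse response accurately enough. They require neither state measurements nor a lower bound on, or a gap between, Hankel singular values.
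\end{abstract}

\section{Introduction}

Encrypted control allows an external server to work for a plant whose signals it never sees~\cite{SchulzeDarup2021}. Adamek, Binfet, Schl\"uter, and Schulze Darup~\cite{Adamek2024} proposed to outsource the identification of the plant in the same way. Their service solves a least squares problem by an encrypted Newton-Schulz iteration. It covers state space models only if the full state is measured. Moreover, its multiplicative depth, which is the limiting resource, is chosen according to a conditioning assumption that involves the unknown plant. The client learns from a certificate whether the result can be trusted.

This leaves open whether general state space models can be identified under encryption and what depth the task itself requires. We answer both questions for circuits with exact real arithmetic. For stable plants of order at most $n$ with $m$ inputs, $p$ outputs, and a given decay bound, the optimal depth for returning a model with $N\geq n$ states, error $\epsilon$, and failure probability $\delta$ is asymptotic to
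\begin{equation}
\label{eq:law}
\log\frac1\epsilon+\alpha\log\frac1\delta
\end{equation}
as $\epsilon,\delta\to0$ with all other parameters fixed. Here and below, $\log$ has base two, and
\begin{equation}
\label{eq:alpha}
\alpha:=\begin{cases}
1/(N-n+1) & \text{if } N<n\min\{m,p\},\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The second term in~\eqref{eq:law} has no plaintext counterpart. In plaintext, a singular value decomposition never fails, and a randomized method can be repeated until it succeeds. An arithmetic circuit can run any number of attempts in parallel, but~\eqref{eq:law} shows that it cannot cheaply select a successful one. For multivariable plants and $N=n$, halving $\delta$ asymptotically costs one more level, whatever the size of the circuit.

\textbf{Related works and our contributions.\quad}
Encrypted regression by iterative inversion is treated in~\cite{Hall2011,Adamek2024}. These works analyze particular algorithms and give no lower bounds. In plaintext, state space models are commonly obtained from a truncated singular value decomposition of a Hankel matrix~\cite{HoKalman1966,Kung1978}. Finite sample analyses are given in~\cite{Oymak2019,Sarkar2021} and randomized variants in~\cite{Minster2021}. These methods are not polynomial in the data, and their parameter error bounds involve the smallest retained singular value.

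The closest antecedent of our lower bound is the theorem of Hazewinkel and Kalman that minimal multivariable systems admit no continuous canonical form~\cite{HazewinkelKalman1976,Hazewinkel1977}. It rests on the non-triviality of the state bundle (see also~\cite{Delchamps1985}), and we borrow this idea. However, it only says that a continuous method fails somewhere. Approximate models, spare states, randomization, and the degree are not part of that statement.

Our contribution is the law~\eqref{eq:law} (Theorem~\ref{thm:main}), which has two parts. First, we construct circuits that attain it (Theorems~\ref{thm:random} and~\ref{thm:deterministic}). They use the known tools of polynomial singular value filtering~\cite{Gilyen2019} and Gaussian sketching~\cite{Halko2011}. The key step is that two nested filters yield an exact low-rank factorization through a matrix whose condition number is bounded independently of the plant. The depth grows only doubly logarithmically with the length of the impulse response. Second, we prove a matching lower bound for all randomized circuits (Theorem~\ref{thm:lower}). Potential theory shows that a circuit of degree $d$ has effective degree about $d\epsilon$ on plants of size $\epsilon$. Applying the topological obstruction at this scale makes the two terms in~\eqref{eq:law} add up.

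\textbf{Outline.\quad}
Section~\ref{sec:prelim} fixes the model of computation and lists the known results that we use. The circuits are constructed in Section~\ref{sec:upper}, and their optimality is shown in Section~\ref{sec:lower}. Section~\ref{sec:case} compares them with the least squares approach for an example.

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and the spectral norm and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm. Plants are strictly proper and stable, with transfer functions $G(z)=\sum_{k\geq1}g_kz^{-k}$ and Markov parameters $g_k\in\R^{p\times m}$. The order of $G$ is its McMillan degree.

\subsection{Basics on encrypted identification services}
\label{subsec:model}

Leveled schemes such as CKKS~\cite{Cheon2017} support additions and a limited number of successive multiplications. As in the analysis in~\cite{Adamek2024}, we regard these operations as exact operations on real numbers. The \emph{depth} of a circuit is the largest number of multiplications along a path. A circuit of depth $D$ computes polynomials of degree at most $2^D$. Conversely, a matrix polynomial of degree $d$ can be evaluated in depth $\lceil\log d\rceil+1$.

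A \emph{service} is a circuit that may depend (measurably) on a random seed, which is independent of the data. It maps samples $u(k)$ and $\hat y(k)$ with $0\leq k<L$ to matrices $(\hat A,\hat B,\hat C)$ with $\hat A\in\R^{N\times N}$. It \emph{succeeds} on $G$ if $\hat A$ is Schur stable and
\[
\|G-\hat C(zI-\hat A)^{-1}\hat B\|_\infty\leq\epsilon.
\]
Note that the circuit itself has to produce the matrices. This is needed, e.g., if the model is to stay encrypted for a subsequent controller design.

To state optimality, we fix $\rho\in(0,1)$ and let $\Gc$ be the set of plants of order at most $n$ with
\[
\|g_k\|\leq(1-\rho)\rho^{k-1}\qquad\text{for all }k\geq1.
\]
We define $D^\ast(\epsilon,\delta)$ as the smallest $D$ for which there are a finite input sequence and a service of depth at most $D$ that succeeds with probability at least $1-\delta$ on every $G\in\Gc$, given its noise-free response from rest. Throughout, $N\geq n\geq 1$ and
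\[
q:=N-n+1.
\]

\subsection{Basics on finite impulse response models}

Fix a horizon $T\geq n$. Let $M$ have the rows $(u(k-1)^\top,\dots,u(k-T)^\top)$ and $V$ the rows $\hat y(k)^\top$ for $1\leq k<L$, where $u(k):=0$ for $k<0$. Both matrices may be scaled by a common public factor. The blocks of
\[
Z^\ast:=(M^\top M)^{-1}M^\top V
\]
are the transposed Markov parameters of the least squares finite impulse response (FIR) model $G^\ast$. Here, $M$ contains only inputs and is thus independent of the plant.

Any FIR model $\tilde G(z)=\sum_{k=1}^T\tilde g_kz^{-k}$ has the realization $(S,B,C)$, where $S\in\R^{pT\times pT}$ shifts blocks of length $p$ upwards, $B$ stacks $\tilde g_1,\dots,\tilde g_T$, and $C=(I\;0\;\cdots\;0)$. Its Hankel matrix is $H:=(B\;SB\;\cdots\;S^{T-1}B)$. With $W:=HH^\top$, we have
\begin{equation}
\label{eq:gramians}
W=SWS^\top+BB^\top,\qquad I=S^\top S+C^\top C.
\end{equation}

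\subsection{Basics on polynomials and random matrices}

The following known facts will be used. The constants in $O(\cdot)$ are absolute until the end of Section~\ref{sec:upper}.

\textbf{(F1) Inversion.} For $0<a<b$ and $\gamma\in(0,1/2)$, the Chebyshev iteration provides a polynomial $\psi$ of degree $O(\sqrt{b/a}\,\log(1/\gamma))$ with $|1-x\psi(x)|\leq\gamma$ on $[a,b]$.

\textbf{(F2) Thresholding.} For $\tau,\gamma\in(0,1/2)$, there is a polynomial $\varphi_\tau$ of degree $O(\tau^{-1}\log(1/\gamma))$ that maps $[0,4]$ into $[0,1]$, is at most $\gamma$ on $[0,\tau^2]$, and is at least $1-\gamma$ on $[4\tau^2,4]$. One can take $\varphi_\tau(4x^2)=1-r(x)^2$, where $r$ is the even approximation of a rectangle function from~\cite[Lem.~29]{Gilyen2019}.

\textbf{(F3) Gaussian matrices.} An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $\eu^{-t^2/2}$~\cite{Davidson2001}. An $n\times N$ standard Gaussian matrix $\Gamma$ satisfies
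\[
\Pr[\sigma_n(\Gamma)\leq t]\leq(\eu\,t\sqrt N/q)^q.
\]
See~\cite{Chen2005} or~\cite[Prop.~A.3]{Halko2011} for $n\geq2$. For $n=1$, multiply the volume of the ball of radius $t$ by the maximal density.

\textbf{(F4) Remez inequality.} A real trigonometric polynomial of degree at most $d$ whose modulus exceeds $1$ only on a subset of $[0,2\pi)$ of measure at most $a\in(0,\pi/2]$ is bounded by $\eu^{4da}$~\cite[Thm.~5.1.2]{Borwein1995}.

\textbf{(F5) Equilibrium measures.} Let $X\subset\R$ be a finite union of disjoint, non-degenerate, compact intervals. Let $\mu$ be its equilibrium measure and $\Uc(z):=\int\ln|z-t|\dd\mu(t)$. Then, $\Uc$ has a constant value $\Uc_0$ on $X$. Every polynomial $f$ of degree at most $d$ with $|f|\leq1$ on $X$ satisfies $\ln|f(z)|\leq d\,(\Uc(z)-\Uc_0)$ for all complex $z$~\cite{Ransford1995}. Moreover, for $z\notin X$,
\[
\left|\int\frac{\mathrm d\mu(t)}{z-t}\right|=\frac{\prod_s|z-s|}{\prod_a|z-a|^{1/2}},
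\]
where $a$ runs through the endpoints of the intervals and $s$ through certain points, one in each bounded gap of $X$~\cite{Widom1969}.

\section{Encrypted state space identification}
\label{sec:upper}

The client specifies $\epsilon\in(0,1]$ and an upper bound $n$ on the order. We set
\[
\tau:=\frac{\epsilon}{8+2\ln T}
\]
and make two assumptions. The first one only concerns the input.

\begin{assum}
\label{assum:input}
$\kappa^{-2}I\preceq M^\top M\preceq I$ for a public $\kappa>1$.
\end{assum}

The second one states that the data carry the requested information, with a logarithmic margin.

\begin{assum}
\label{assum:data}
$\|G^\ast-G\|_\infty\leq\tau/2$ for a plant $G$ of order at most $n$ with $\|G\|_\infty\leq1$.
\end{assum}

Horizons and sample sizes that ensure such a bound under Gaussian measurement noise are derived in~\cite{Tu2017}. Note that $G$ may have an order below $n$ or be arbitrarily close to such a plant.

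The service first estimates the impulse response, then damps the weak states, and finally compresses the model. All polynomial approximations use one tolerance $\gamma\leq\tau/(4\sqrt T)$, which is specified later.

\subsection{Estimation and soft truncation}
\label{subsec:soft}

The server computes $\tilde Z:=\psi(M^\top M)M^\top V$ with $\psi$ from (F1) for $[\kappa^{-2},1]$. Let $\tilde G$ be the associated FIR model. By Parseval's identity, $\|Z^\ast\|\leq\|G^\ast\|_\infty\leq2$. Hence, $\|\tilde G-G^\ast\|_\infty\leq\sqrt T\|\tilde Z-Z^\ast\|\leq2\sqrt T\gamma\leq\tau/2$. The Hankel operator of $G$ has rank at most $n$, and the Hankel norm does not exceed the $\mathcal H_\infty$ norm. Thus,
\begin{equation}
\label{eq:fir}
\|\tilde G-G\|_\infty\leq\tau,\quad\|H\|\leq2,\quad\sigma_{n+1}(H)\leq\tau.
\end{equation}

A sharp truncation of $H$ is discontinuous in the data. We instead multiply the state by a matrix $P$ after every time step. With $w:=1/z$, this results in the transfer function
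\[
G_P(z):=wCP(I-wSP)^{-1}B.
\]
The next lemma provides a stability margin and an error bound. Scalings that commute with the Gramians also underlie~\cite{Beck1996}. The bound there, like the classical one~\cite{Enns1984}, sums the affected singular values, of which noisy data produce up to $pT$. We need to avoid this sum, as it would cost $\log(pT)$ levels.

\begin{lem}
\label{lem:soft}
Let $P$ be symmetric with $0\preceq P\preceq I$.

(a) The spectral radius of $SP$ is at most $1-1/(2T^2)$. For $|w|\leq1$, the inverses of $I-wSP$ and $I-wPS$ have norm at most $3T^2$.

(b) If $P$ commutes with $W$ and is the identity on all eigenspaces of $W$ with eigenvalues above $\sigma^2$, where $\sigma>0$, then
\[
\|\tilde G-G_P\|_\infty\leq\sigma\,(3+\ln T)/2.
\]
\end{lem}

\begin{proof}
(a) For a complex vector $x$ with blocks $x_1,\dots,x_T$,
\[
|x^\ast Sx|\leq\sum_{k<T}\|x_k\|\|x_{k+1}\|\leq\cos\Big(\frac{\pi}{T+1}\Big)\|x\|^2,
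\]
and the cosine is at most $1-1/(2T^2)$. The same bound follows for $S_P:=P^{1/2}SP^{1/2}$, which has the eigenvalues of $SP$. It implies $\|(I-wS_P)^{-1}\|\leq2T^2$. It remains to use
\[
(I-wSP)^{-1}=I+wSP^{1/2}(I-wS_P)^{-1}P^{1/2}
\]
and the analogous identity for $PS$.

(b) Let $Q:=I-P$ and $P_t:=I-tQ$ for $t\in[0,1]$, so that $G_{P_0}=\tilde G$ and $G_{P_1}=G_P$. Fix $|w|=1$ and complex unit vectors $a$ and $b$. Define $v_t$ and $\xi_t$ by
\begin{equation}
\label{eq:states}
v_t=wSP_tv_t+Ba,\qquad\xi_t=\bar wS^\top P_t\xi_t+C^\top b.
\end{equation}
Differentiation gives
\[
\frac{\mathrm d}{\mathrm dt}\,b^\ast G_{P_t}(1/w)\,a=-w\,\xi_t^\ast Qv_t.
\]
The range of $W$ contains that of $B$ and is invariant under $S$ and $P$. Hence, it contains $v_t$. On this range, we use the norm $\|x\|_W:=\|(W^\dagger)^{1/2}x\|$. By~\eqref{eq:gramians},
\begin{equation}
\label{eq:energy}
\begin{aligned}
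\|Sx+Ba'\|_W^2&\leq\|x\|_W^2+\|a'\|^2,\\
\|S^\top x'+C^\top b'\|^2&\leq\|x'\|^2+\|b'\|^2
\end{aligned}
\end{equation}
for all $x$ in the range and all $a'$, $x'$, $b'$. Since $Q$ vanishes on the eigenspaces with eigenvalues above $\sigma^2$,
\begin{equation}
\label{eq:derivative}
|\xi_t^\ast Qv_t|\leq\sigma\,\|Q^{1/2}\xi_t\|\,\|Q^{1/2}v_t\|_W.
\end{equation}
We bound the right-hand side in two ways.

First, \eqref{eq:states} and~\eqref{eq:energy} yield $\|v_t\|_W^2-\|P_tv_t\|_W^2\leq1$ and $\|\xi_t\|^2-\|P_t\xi_t\|^2\leq1$. Due to $I-P_t^2\succeq t(2-t)Q$, the expression~\eqref{eq:derivative} is at most $\sigma/(t(2-t))$.

Second, $S^T=0$ (the $T$th power), so $T$ applications of~\eqref{eq:energy} give $\|v_0\|_W\leq\sqrt T$. Both $S$ and $Q$ are contractions for $\|\cdot\|_W$, and $(I-wS)^{-1}$ has norm at most $T$. From $v_t=v_0-tw(I-wS)^{-1}SQv_t$, we obtain $\|v_t\|_W\leq\sqrt T/(1-tT)$ for $t<1/T$. The same argument applies to $\|\xi_t\|$. Thus, \eqref{eq:derivative} is at most $\sigma T/(1-tT)^2$.

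We integrate the second bound up to $t=1/(4T)$ and the first one from there to $1$. The sum is at most $\sigma/3+(\sigma/2)\ln(8T)$, which proves the claim.
\end{proof}

The server now evaluates two filters from (F2), namely
\[
\hat F:=\varphi_\tau(W)\qquad\text{and}\qquad\hat P:=\varphi_{2\tau}(W).
\]
For the analysis, let $F$ result from $\hat F$ by replacing $\varphi_\tau$ with $0$ on $[0,\tau^2]$ and with $1$ on $[4\tau^2,4]$. Define $P$ in the same way with $2\tau$ in place of $\tau$. All four matrices are functions of $W$ with eigenvalues in $[0,1]$. By construction and~\eqref{eq:fir},
\begin{equation}
\label{eq:nested}
\begin{gathered}
\|\hat F-F\|\leq\gamma,\qquad\|\hat P-P\|\leq\gamma,\\
PF=P,\qquad\rank P\leq\rank F\leq n.
\end{gathered}
\end{equation}
Lemma~\ref{lem:soft} with $\sigma=4\tau$ and~\eqref{eq:fir} further yield
\begin{equation}
\label{eq:ideal}
\|G-G_P\|_\infty\leq(7+2\ln T)\,\tau=\epsilon-\tau.
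\end{equation}
The depth spent so far is at most
\begin{equation}
\label{eq:depthSoFar}
\log(\kappa/\tau)+2\log\log(1/\gamma)+O(1).
\end{equation}

\subsection{Randomized compression}

The model $G_P$ has order at most $n$, but it is represented with $pT$ states. Any factorization $P=R_1R_2$ with inner dimension $N$ provides the smaller realization
\begin{equation}
\label{eq:compressed}
(\hat A,\hat B,\hat C):=(R_2SR_1,\;R_2B,\;CR_1).
\end{equation}
A direct sketch of $P$ is of no use here, because the non-zero eigenvalues of $P$ can be arbitrarily small and would have to be inverted. The second filter removes this difficulty. For a sketch $Y$ of $F$ with $N$ columns, consider
\[
\Xi:=YY^\top+(I-F)^2.
\]
Since $P(I-F)=0$, we have $P\Xi=PYY^\top$, that is,
\begin{equation}
\label{eq:factorization}
P=(PY)\,(Y^\top\Xi^{-1}).
\end{equation}
In every direction, one of the two summands of $\Xi$ is large. This leads to the following result.

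\begin{thm}
\label{thm:random}
Let $N\geq n$ and $\delta\in(0,1)$. There is a service of depth at most
\[
\log\frac\kappa\epsilon+\frac1q\log\frac1\delta+\log\frac Nq+O\Big(\log\log\frac{4pTN}{\epsilon\delta}\Big)
\]
that returns $N$ states and, for all data satisfying Assumptions~\ref{assum:input} and~\ref{assum:data}, succeeds on $G$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
The seed is a standard Gaussian matrix $\Omega\in\R^{pT\times N}$. We set $b:=2\sqrt N+\sqrt{2\ln(3/\delta)}$ as well as
\[
\zeta:=\frac{q\,(\delta/3)^{1/q}}{\eu\sqrt N\,b}<1\qquad\text{and}\qquad\gamma:=\frac{\tau\zeta^2}{360\,pT^4}.
\]
With $\psi$ from (F1) for $[\zeta^2/4,2]$, the server computes
\begin{gather*}
\hat Y:=\hat F\Omega/b,\qquad\hat\Xi:=\hat Y\hat Y^\top+(I-\hat F)^2,\\
R_1:=\hat P\hat Y,\qquad R_2:=\hat Y^\top\psi(\hat\Xi)
\end{gather*}
and returns~\eqref{eq:compressed}. This adds $\log(1/\zeta)+\log\log(1/\gamma)+O(1)$ levels to~\eqref{eq:depthSoFar}, which gives the stated depth.

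Choose $U\in\R^{pT\times n}$ with orthonormal columns and $F=FUU^\top$. Since $U$ only depends on the data, $U^\top\Omega$ is standard Gaussian. By (F3), with probability at least $1-\delta$, its singular values lie in $[\zeta b,b]$ and $\|\Omega\|\leq\sqrt{pT}\,b$. We assume this event from now on.

For $Y:=F\Omega/b$, we then have $\zeta^2F^2\preceq YY^\top\preceq F^2$. Because $x^2+(1-x)^2\in[1/2,1]$ for $x\in[0,1]$, it follows that
\[
(\zeta^2/2)\,I\preceq\Xi\preceq I.
\]
Moreover, $\|\hat Y-Y\|\leq\gamma\sqrt{pT}$ and therefore $\|\hat\Xi-\Xi\|\leq5\gamma\sqrt{pT}\leq\zeta^2/4$. Hence, the spectrum of $\hat\Xi$ lies in $[\zeta^2/4,2]$ and $\|\psi(\hat\Xi)\|\leq8/\zeta^2$. At every point of $[0,4]$, one of $\varphi_{2\tau}$ and $1-\varphi_\tau$ is at most $\gamma$, so $\|\hat P(I-\hat F)^2\|\leq\gamma$. The counterpart of~\eqref{eq:factorization} is
\[
P':=R_1R_2=\hat P\,\hat\Xi\psi(\hat\Xi)-\hat P(I-\hat F)^2\psi(\hat\Xi),
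\]
and it shows that
\[
\|P'-P\|\leq10\gamma/\zeta^2\leq\tau/(36T^4).
\]
By Lemma~\ref{lem:soft}(a), $I-wSP'$ is thus invertible for $|w|\leq1$ with an inverse of norm at most $6T^2$. Since $\det(I-w\hat A)=\det(I-wSP')$, the matrix $\hat A$ is Schur stable. The transfer function of~\eqref{eq:compressed} is $G_{P'}$, and
\[
G_{P'}-G_P=wC(I-wPS)^{-1}(P'-P)(I-wSP')^{-1}B.
\]
With $\|B\|\leq2$, we find $\|G_{P'}-G_P\|_\infty\leq\tau$. Together with~\eqref{eq:ideal}, this completes the proof.
\end{proof}

For $N=2n$ and $\delta=2^{-n}$, for instance, the depth is $\log(\kappa/\epsilon)$ plus a term that is doubly logarithmic in $p$, $T$, and $1/\epsilon$.

\subsection{Deterministic compression}

The seed only served to choose coordinates for the state. The characteristic polynomial requires no such choice.

\begin{thm}
\label{thm:deterministic}
Let $N\geq n\min\{m,p\}$. There is a deterministic service of depth at most
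\[
\log\frac\kappa\epsilon+O\Big(\log(2n)+\log\log\frac{4pT}{\epsilon}\Big)
\]
that returns $N$ states and succeeds on $G$ for all data satisfying Assumptions~\ref{assum:input} and~\ref{assum:data}.
\end{thm}

\begin{proof}
Factor $P$ with inner dimension $n$. Then, \eqref{eq:compressed} shows that $\chi(w):=\det(I-wSP)$ and $\Psi(w):=\chi(w)G_P(1/w)$ are polynomials of degree at most $n$. By Lemma~\ref{lem:soft}(a), $|\chi(w)|\geq(2T^2)^{-n}$ for $|w|\leq1$.

We set $\gamma:=\tau/(24n^3(2pT^3)^n)$. The server computes the following power series modulo $w^{n+1}$:
\begin{align*}
\hat\chi(w)&:=\exp\Big(-\sum_{k=1}^n\trace\big((S\hat P)^k\big)\frac{w^k}{k}\Big),\\
\hat\Psi(w)&:=\hat\chi(w)\sum_{k=1}^nC\hat P(S\hat P)^{k-1}B\,w^k.
\end{align*}
Only powers up to $n$ occur, so this adds $O(\log(2n))$ levels to~\eqref{eq:depthSoFar} and gives the stated depth. With $P$ in place of $\hat P$, the formulas yield $\chi$ and $\Psi$.

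The coefficient of $w^j$ in $\hat\chi$ is a linear combination of products of traces whose exponents sum to $j$. The absolute values of the weights sum to one. The trace with exponent $k$ has modulus at most $pT$, and it changes by at most $pTk\gamma$ when $\hat P$ is replaced by $P$. Hence, each coefficient has modulus at most $(pT)^n$ and changes by at most $n\gamma(pT)^n$. Likewise, $C\hat P(S\hat P)^{k-1}B$ has norm at most $2$ and changes by at most $2k\gamma$. For $|w|\leq1$, both $|\hat\chi-\chi|$ and $\|\hat\Psi-\Psi\|$ are therefore bounded by
\[
4n^3(pT)^n\gamma=\tau\,(2T^2)^{-n}/6.
\]
In particular, $|\hat\chi|\geq(2T^2)^{-n}/2$ on the closed unit disk. Using $\|G_P\|_\infty\leq2$, we obtain there
\[
\Big\|\frac{\hat\Psi}{\hat\chi}-G_P\Big\|=\frac{\|\hat\Psi-\Psi+(\chi-\hat\chi)G_P\|}{|\hat\chi|}\leq\tau.
\]
Since $\hat\chi(0)=1$ and $\hat\Psi(0)=0$, the block controller and block observer forms of $\hat\Psi/\hat\chi$ are read off from the coefficients. They are stable and have $nm$ and $np$ states, respectively. The server returns the smaller one, padded with zeros, and~\eqref{eq:ideal} gives the error bound.
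\end{proof}

The circuits in both theorems depend only on public parameters and the seed. Their size is polynomial in the dimensions, $\kappa$, and $1/\epsilon$ and, for Theorem~\ref{thm:random}, in $\delta^{-1/q}$ and $\log(1/\delta)$.

\section{Optimality of the depth}
\label{sec:lower}

We now show that no service does substantially better. From here on, $c$, $\epsilon_0$, and $c_1,c_2,\dots$ are positive constants that depend only on $n$, $m$, $p$, $N$, and $\rho$. We fix distinct poles $\lambda_1,\dots,\lambda_{2N+1}\in(0,\rho)$.

\subsection{An unavoidable failure}

Let $N<n\min\{m,p\}$ or, equivalently, $q\leq n(\min\{m,p\}-1)$. We can then choose integers $0\leq q_i<\min\{m,p\}$ with $q_1+\dots+q_n=q$. For unit vectors $x_i\in\R^{q_i+1}$, padded with zeros to length $p$ or $m$ as required, consider
\begin{equation}
\label{eq:family}
G_x(z):=\frac{1-\rho}{n}\sum_{i=1}^n\frac{x_ix_i^\top}{z-\lambda_i}.
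\end{equation}
We have $tG_x\in\Gc$ for $|t|\leq1$. As the signs of the $x_i$ are irrelevant, the family is parametrized by the product $\mathcal X:=\R\mathrm P^{q_1}\times\dots\times\R\mathrm P^{q_n}$ of projective spaces.

\begin{lem}
\label{lem:topology}
There is a $c_1\in(0,1]$ with the following property. Let $t>0$, and let a model $(\hat A,\hat B,\hat C)$ with $N$ states depend continuously on $x\in\mathcal X$. Then, for some $x$, an entry of one of its first $2n-1$ Markov parameters differs from that of $tG_x$ by at least $c_1t$.
\end{lem}

\begin{proof}
Let $\ell_i:=(1,\lambda_i,\dots,\lambda_i^{n-1})^\top$. The Hankel matrix of $G_x$ with $n\times n$ blocks is
\[
H_x=\frac{1-\rho}{n}\sum_{i=1}^n(\ell_i\otimes x_i)(\ell_i\otimes x_i)^\top.
\]
The $\ell_i$ are linearly independent, so $H_x$ has rank $n$. By compactness, $\sigma_n(H_x)\geq\sigma$ for some $\sigma\in(0,1]$ and all $x$. The row spaces $\Ec_x$ of $H_x$ are spanned by the $\ell_i\otimes x_i$. They form a vector bundle $\Ec$ over $\mathcal X$, which is the direct sum of the tautological line bundles of the $n$ factors.

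Set $c_1:=\sigma/(n\sqrt{mp})$ and suppose that the claim is false. Then, the Hankel matrix $\hat H_x$ of the model satisfies $\|\hat H_x-tH_x\|<t\sigma$ for all $x$, so it is injective on $\Ec_x$. Its right factor $(\hat B\;\hat A\hat B\;\cdots\;\hat A^{n-1}\hat B)$ is injective on $\Ec_x$ as well and thus embeds $\Ec$ into the trivial bundle $\mathcal X\times\R^N$. The orthogonal complement of the image is a bundle of rank $N-n=q-1$.

The mod-$2$ cohomology ring of $\mathcal X$ is $\Z_2[a_1,\dots,a_n]$ modulo the relations $a_i^{q_i+1}=0$, and $\Ec$ has the total Stiefel-Whitney class $\prod_i(1+a_i)$~\cite[\S4]{Milnor1974}. By the Whitney product formula, the complement has the class
\[
\prod_{i=1}^n(1+a_i)^{-1}=\prod_{i=1}^n(1+a_i+\dots+a_i^{q_i}).
\]
Its component of degree $q$ is $a_1^{q_1}\cdots a_n^{q_n}\neq0$. This is impossible for a bundle of rank $q-1$.
\end{proof}

We describe each $x_i$ by $q_i$ spherical angles and write $G_\theta$ for~\eqref{eq:family}, where $\theta\in[0,2\pi)^q$. Every $G_x$ arises in this way. The Markov parameters of $G_\theta$ are trigonometric polynomials of degree at most two in each angle. Probabilities over $\theta$ refer to the uniform distribution.

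\subsection{From one failure to many}

A polynomial that is large at one point is large on a set whose measure is controlled by the degree.

\begin{lem}
\label{lem:remez}
Let $f(\theta)$ be a real trigonometric polynomial of degree at most $d$ in each of $q$ angles, and let $a\in(0,1]$. Then,
\[
\Pr_\theta\big[\,|f(\theta)|\geq\eu^{-4qda}\max|f|\,\big]\geq(a/2\pi)^q.
\]
\end{lem}

\begin{proof}
For $q=1$ and $0<\eta<\eu^{-4da}\max|f|$, (F4) applied to $f/\eta$ shows that $|f|>\eta$ on a set of measure above $a$. Letting $\eta$ increase gives the claim. For general $q$, start at a maximizer and vary the angles one after another. Each step loses at most a factor $\eu^{4da}$ on a set of measure at least $a$, and Fubini's theorem completes the proof.
\end{proof}

For small $\epsilon$, Lemmas~\ref{lem:topology} and~\ref{lem:remez} already force a degree of order $\delta^{-1/q}$ on the plants $G_\theta$, whose $n$ Hankel singular values are bounded away from zero. To gain the further factor $1/\epsilon$, we will apply them to multiples of $G_\theta$ of size about $\epsilon$ and exploit that the service also works for larger multiples. The difficulty is that its output is not bounded at all where it fails, so Bernstein's inequality is unavailable. The following substitute tolerates failures at every scale.

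\begin{lem}
\label{lem:growth}
There is an absolute constant $c_0\geq1$ with the following property. Let $f$ be a real polynomial of degree at most $d$, let $\epsilon\in(0,1)$, and assume that
\[
E:=\{t\in[\epsilon,1]:\max\{|f(t)|,|f(-t)|\}>1\}
\]
satisfies $\int_E\mathrm dt/t\leq J$. If $2\eu^J\epsilon\leq r\leq1$, then
\[
|f(z)|\leq\exp(c_0\,\eu^{2J}d\,r)\quad\text{for all complex }|z|\leq r.
\]
\end{lem}

\begin{proof}
Remove the isolated points from $[\epsilon,1]\setminus E$. Since $J<\ln(1/\epsilon)$, a non-empty union $X_+$ of intervals $[a_0,b_0],\dots,[a_l,b_l]$ remains, which we list in increasing order. We apply (F5) to $X:=X_+\cup(-X_+)$. The measure $\mu$ is symmetric, so the points in the gaps are $0$ and $\pm s_j$ with $b_{j-1}<s_j<a_j$. At $z=\mathrm ir$, the formula in (F5) becomes
\begin{align*}
\int\frac{r\dd\mu(t)}{r^2+t^2}
={}&\frac{r}{\sqrt{(r^2+a_0^2)(r^2+b_l^2)}}\\
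&\cdot\prod_{j=1}^l\frac{r^2+s_j^2}{\sqrt{(r^2+b_{j-1}^2)(r^2+a_j^2)}}.
\end{align*}
The first factor is at most $1/b_l$, and the $j$th factor of the product is at most $a_j/b_{j-1}$. The intervals $(b_{j-1},a_j)$ and $(b_l,1)$ belong to $E$ up to finitely many points. Hence,
\begin{equation}
\label{eq:poisson}
\int\frac{r\dd\mu(t)}{r^2+t^2}\leq\eu^J.
\end{equation}

Now, let $|z|\leq r$ and $s\in X_+\cap[0,r]$. By symmetry of $\mu$ and $\Uc(s)=\Uc_0$,
\begin{equation}
\label{eq:potential}
\Uc(z)-\Uc_0\leq\frac12\int\ln\frac{r^2+t^2}{|t^2-s^2|}\dd\mu(t).
\end{equation}
The integrand is non-negative for all $s\in[0,r]$, and
\[
\frac1r\int_0^r\ln\frac{r^2+t^2}{|t^2-s^2|}\dd s\leq\frac{c_0\,r^2}{r^2+t^2}
\]
for an absolute $c_0\geq1$. Indeed, the left-hand side depends only on $t/r$. It is bounded for $|t|\leq2r$ and at most $2r^2/(t^2-r^2)$ otherwise.

The set $X_+\cap[0,r]$ lies in $[\epsilon,r]$ and has measure at least $\ln(r/\epsilon)-J$ with respect to $\mathrm dt/t$. Its length is thus at least that of $[\epsilon,r\eu^{-J}]$, which is at least $r\eu^{-J}/2$. We average~\eqref{eq:potential} over $s$ in this set, extend the integration to $[0,r]$, and use~\eqref{eq:poisson}. This gives $\Uc(z)-\Uc_0\leq c_0\eu^{2J}r$, and the claim follows from (F5).
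\end{proof}

\subsection{The optimal depth}

\begin{thm}
\label{thm:lower}
There are $c$ and $\epsilon_0$ such that
\[
D^\ast(\epsilon,\delta)\geq(1-c\,\delta)\log\frac1\epsilon+\alpha\log\frac1\delta-c
\]
for all $\epsilon\in(0,\epsilon_0]$ and $\delta\in(0,1)$, with $\alpha$ as in~\eqref{eq:alpha}.
\end{thm}

\begin{proof}
Consider an input and a service of depth $D$ as in the definition of $D^\ast$. For a fixed seed, let $\hat g_k(G)$ be the Markov parameters of the returned model. We call an entry $f(G)$ of
\[
(\hat g_k(G)-g_k)/\epsilon,\qquad1\leq k\leq2N+1,
\]
an \emph{error entry}. The data are affine in $G$. Hence, every error entry is a polynomial of degree at most $d:=(2N+2)2^D$ in the Markov parameters of $G$. Success on $G$ implies $|f(G)|\leq1$.

For $G\in\Gc$, let $J(G)$ be the integral of $\mathrm dt/t$ over those $t\in[\epsilon,1]$ for which the service fails on $tG$ or on $-tG$. Its mean over the seed is at most $2\delta\ln(1/\epsilon)$. We set
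\[
J:=\max\{4N+2,\;12(2\pi)^q\}\,\delta\ln(1/\epsilon).
\]

\emph{Step 1: the cost of accuracy.} For $1\leq i\leq2N+1$, let $G^{(i)}\in\Gc$ have the $(1,1)$ entry $(1-\rho)/(z-\lambda_i)$ and zeros elsewhere. Fix a seed with $\sum_iJ(G^{(i)})\leq J$. Let $(A_0,B_0,C_0)$ be the model returned for the zero plant, and let $(A_i',B_i',C_i')$ be the derivative of the model returned for $tG^{(i)}$ at $t=0$. Then, the derivative of $\hat g_k(tG^{(i)})$ at $t=0$ is
\[
\begin{pmatrix}C_i'&C_0\end{pmatrix}
\begin{pmatrix}A_0&0\\A_i'&A_0\end{pmatrix}^{k-1}
\begin{pmatrix}B_0\\B_i'\end{pmatrix}.
\]
The block matrix has the characteristic polynomial $\det(zI-A_0)^2$, which does not depend on $i$. Collect the $(1,1)$ entries for $k=1,\dots,2N+1$ in a vector. By the Cayley-Hamilton theorem, these vectors lie in one linear hyperplane of $\R^{2N+1}$ for all $i$.

The true Markov parameters $(1-\rho)\lambda_i^{k-1}$ form a fixed invertible Vandermonde matrix. One of its columns therefore has a distance from this hyperplane that is bounded below by a constant. Consequently, there are an index $i$ and an error entry $f$ such that the derivative of $t\mapsto f(tG^{(i)})$ at zero has modulus at least $c_2/\epsilon$.

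Let $r:=\eu^{-2J}/d\leq1$. If $r\geq2\eu^J\epsilon$, then Lemma~\ref{lem:growth} and Cauchy's estimate give $c_2/\epsilon\leq\eu^{c_0}/r$. Otherwise, $d\epsilon>\eu^{-3J}/2$. In both cases,
\begin{equation}
\label{eq:step1}
\eu^{3J}d\,\epsilon\geq c_3.
\end{equation}
Taking logarithms proves the theorem for $\alpha=0$.

\emph{Step 2: reducing the degree.} Now, let $\alpha=1/q$. We set $K:=10/c_1$ and require $\epsilon_0\leq1/K$, so that $K\epsilon G_\theta\in\Gc$. By Markov's inequality, there is a seed for which
\begin{align}
\label{eq:seedA}
\mathbb E_\theta\,J(G_\theta)&\leq6\,\delta\ln(1/\epsilon),\\
\label{eq:seedB}
\Pr_\theta[\text{failure on }K\epsilon G_\theta]&\leq3\,\delta.
\end{align}
We fix this seed. It may differ from the one in Step~1, since~\eqref{eq:step1} does not involve the seed. By Lemma~\ref{lem:topology}, some error entry $f$ satisfies
\begin{equation}
\label{eq:large}
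\max_\theta|f(K\epsilon G_\theta)|\geq10.
\end{equation}
Expand $f(tG_\theta)=\sum_{j=0}^df_j(\theta)\,t^j$. The coefficient $f_j$ is homogeneous of degree $j$ in the Markov parameters of $G_\theta$. It thus has degree at most $2j$ in each angle. With
\[
r:=2\,\eu^{8q+J}K\epsilon\qquad\text{and}\qquad d':=\lceil2c_0\,\eu^{2J}d\,r\rceil,
\]
we claim that
\begin{equation}
\label{eq:tail}
\sum_{j>d'}\max_\theta|f_j(\theta)|\,(K\epsilon)^j\leq1.
\end{equation}
If $r>1$, then $d'\geq d$ and the sum is empty. If $r\leq1$, Lemma~\ref{lem:growth} and Cauchy's estimate give
\[
|f_j(\theta)|\leq r^{-j}\exp(c_0\,\eu^{2J}d\,r)\leq r^{-j}\,2^{d'}
\]
whenever $J(G_\theta)\leq J$. By~\eqref{eq:seedA}, the remaining $\theta$ have probability at most $(2\pi)^{-q}/2$. Lemma~\ref{lem:remez} with $a=1$ hence shows that $\max|f_j|\leq\eu^{8qj}r^{-j}2^{d'}$. The $j$th term in~\eqref{eq:tail} is then at most $2^{d'-j}$, which proves the claim.

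\emph{Step 3: the cost of reliability.} The trigonometric polynomial $\bar f(\theta):=\sum_{j\leq d'}f_j(\theta)(K\epsilon)^j$ has degree at most $2d'$ in each angle. By~\eqref{eq:large} and~\eqref{eq:tail}, $\max|\bar f|\geq9$. Lemma~\ref{lem:remez} with $a=1/(8qd')$ shows that $|\bar f(\theta)|\geq9/\eu>3$ with probability at least $(16\pi qd')^{-q}$. For these $\theta$, \eqref{eq:tail} gives $|f(K\epsilon G_\theta)|>2$, so the service fails. Comparing with~\eqref{eq:seedB}, we find
\[
d'\geq(3\delta)^{-1/q}/(16\pi q).
\]
On the other hand, the definition of $d'$ and~\eqref{eq:step1} give $d'\leq c_4\,\eu^{3J}d\,\epsilon$. Thus, $d\geq c_5\,\eu^{-3J}\epsilon^{-1}\delta^{-1/q}$, and taking logarithms completes the proof.
\end{proof}

The proof only uses that the data are affine in $G$ and that the degree is at most $2^D$. It therefore also covers public inputs, any linear preprocessing by the client, and free multiplications by constants. Combining the bounds yields our main result.

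\begin{thm}
\label{thm:main}
Fix $n$, $m$, $p$, $N\geq n$, and $\rho\in(0,1)$. There are $c$ and $\epsilon_0$ such that, for all $\epsilon\in(0,\epsilon_0]$ and $\delta\in(0,1)$,
\[
D^\ast(\epsilon,\delta)=\log\frac1\epsilon+\alpha\log\frac1\delta+R
\]
with $\alpha$ as in~\eqref{eq:alpha} and
\[
-c\,\delta\log\frac1\epsilon-c\leq R\leq c\log\log\frac{1}{\epsilon\,\delta^\alpha}.
\]
In particular, $D^\ast$ is asymptotic to~\eqref{eq:law} as $\epsilon,\delta\to0$. For $\epsilon\leq\epsilon_0$, failure probability zero is attainable at finite depth if and only if $N\geq n\min\{m,p\}$.
\end{thm}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $L:=mT+1$ and apply a unit impulse to input $j$ at time $(j-1)T$ for $j=1,\dots,m$. Then, $M$ is a permutation matrix, and Assumption~\ref{assum:input} holds with $\kappa=2$. The estimate $G^\ast$ differs from $G$ only through the neglected tail and the tails of the responses to earlier impulses. Hence, $\|G^\ast-G\|_\infty\leq(m+1)\rho^T$ for $G\in\Gc$, and Assumption~\ref{assum:data} holds for some $T$ with $n\leq T\leq c_6\log(1/\epsilon)$. We now apply Theorem~\ref{thm:random} if $\alpha>0$ and Theorem~\ref{thm:deterministic} if $\alpha=0$. The latter service never fails. If $\alpha>0$, a service that never fails would contradict Theorem~\ref{thm:lower} for $\delta\to0$.
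\end{proof}

\section{Analytical case study}
\label{sec:case}

We first illustrate the role of spare states. For $n=4$ and $m=p=2$, the coefficient $\alpha$ equals $1$, $1/2$, $1/3$, and $1/4$ for $N=4,\dots,7$. It drops to zero at $N=8$, where a block companion form becomes admissible.

Next, we show that avoiding a plant-dependent inversion can reduce the dependence of the depth on $n$ exponentially, even for $m=p=1$. Consider
\[
G(z):=\frac12\left(\frac{1-z/2}{z-1/2}\right)^n-\frac12\Big(-\frac12\Big)^n.
\]
Up to a constant, this is half of an all-pass, so its $n$ Hankel singular values equal $1/2$. The transfer function task in~\cite{Adamek2024} uses a regression matrix whose rows contain $y(k),\dots,y(k+n-1)$ and $u(k),\dots,u(k+n-1)$. Assume noise-free data from rest, and let $\nu>0$ be the Euclidean norm of $(u(0),\dots,u(L-2))$. We have
\[
(z-1/2)^{n-1}G(z)=\pi_0(z)+\frac{(3/4)^n}{2z-1}
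\]
for a polynomial $\pi_0$ of degree below $n$. The coefficients of $(z-1/2)^{n-1}$ and $\pi_0$, with suitable signs, thus form a vector of norm at least $(3/2)^{n-1}/\sqrt n$ whose image under the regression matrix has norm at most $(3/4)^n\nu$. One of the input columns has norm at least $\nu/\sqrt n$. Hence, the condition number is at least $2^{n+1}/(3n)$ for every input.

For a condition number $\kappa_0\geq2$ and an initialization by a multiple of the transpose, the relative error after $k$ Newton-Schulz steps is at least $1-2^{k+1}/\kappa_0^2$ whenever the iteration converges. Reaching $1/2$ therefore takes at least $2n-O(\log(2n))$ steps.

In contrast, the Markov parameters of $G$ are bounded by $2^{O(n)}(3/4)^k$. An impulse experiment with $T=O(n+\log(1/\epsilon))$ thus satisfies both of our assumptions. For fixed $\epsilon$, Theorem~\ref{thm:deterministic} returns a stable transfer function of order at most $n$ in depth $O(\log(2n))$. The two guarantees differ, since we approximate the plant in the $\mathcal H_\infty$ norm and do not approximate the least squares coefficients.

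\section{Conclusions and Outlook}

We determined the leading-order depth of state space identification by real arithmetic circuits, for fixed dimensions and a fixed decay rate. Each bit of accuracy costs one level. For models with $N<n\min\{m,p\}$ states, each bit of reliability costs a further $1/(N-n+1)$ levels. No assumption on the conditioning of the plant is needed to achieve this.

The results have three limitations. First, the arithmetic is exact. We have not analyzed the noise of CKKS or implemented the circuits, and the companion form in Theorem~\ref{thm:deterministic} may require a precision that grows with $n$. Second, the lower bound does not cover nonlinear processing by the client or schemes that compute on encrypted bits. Third, its constants depend on the dimensions, and we have not shown that the terms $\log\kappa$ and $\log(N/q)$ in Theorem~\ref{thm:random} are necessary. Beyond these points, it would be interesting to know whether the encrypted design of low-order controllers obeys a similar law.

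\end{document}
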